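# TILT: Minimax-Optimal Pareto Front Exploration at Every Level of Chebyshev Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective reinforcement learning (MORL), the Pareto front is often explored by minimizing a smoothed weighted-Chebyshev (WC) scalarization for every preference vector. The smoothing parameter $\mu$ is usually treated as a device for obtaining gradients. We show that it also controls how much data the exploration needs, and we determine the dependence. Consider discounted MDPs with $S$ states, $A$ actions, $m$ objectives, returns in $[0,1]$, and preferences of unit $\ell_q$-norm. The number of transitions necessary and sufficient to be $\epsilon$-optimal for all preferences simultaneously is

$$\widetilde\Theta\left(\frac{SA}{1-\gamma}\left[\frac1{\epsilon^2}+\frac{\min\{m,\ S,\ \epsilon^{-2q/(q+2)}\}}{\epsilon(\epsilon+\mu)}\right]\right)$$

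for every $\mu\ge0$ and $q\in[1,\infty]$. On the preference simplex, with many states and objectives, exploring the whole front costs as little as solving one scalar problem exactly when $\mu\gtrsim\epsilon^{1/3}$, up to logarithms. When the largest weight is normalized to one, the rate at any fixed $\mu>0$ is $\epsilon^{-3}$. The upper bound needs no gradient-domination assumption, and it needs no simulator when $\epsilon(\epsilon+\mu)\le(1-\gamma)^2$. The lower bound applies to all algorithms, including neural actor–critic methods.

## 1 Introduction

**1) Background and Motivations.** The SWEEP algorithm (Anonymous, 2027) explores the Pareto front by running a deep actor–critic method on a smoothed WC objective and varying the preference. Its convergence theorem assumes a Polyak–Łojasiewicz (PL) type inequality and treats one preference at a time. Its analysis also exposes a tension. Reconstructing the front calls for a small $\mu$, but the critic's errors enter the bound multiplied by $\sqrt m/\mu$. The analysis does not tell us whether some such cost is unavoidable.

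A guarantee for each fixed preference also falls short of a guarantee for the front. Users pick preferences after seeing what has been learned, as happens in SWEEP's own robotic experiment. One high-probability event should therefore cover all preferences. For linear scalarization, Wang (2026) proved that this costs only logarithmic factors. Linear weights, however, cannot select a point inside a face of the front, which is a main reason to use WC.

> **(Q):** How many samples does it take to solve the smoothed WC problem for all preferences, and how does this number depend on $\mu$ and $m$?

**2) Technical Challenges.**

- The optimal value of a linear scalarization is Lipschitz in its weight, but the return vector of the optimal policy is not. WC objectives depend on that vector, so uniform value estimates are insufficient.
- Smoothing tolerates errors of size $\sqrt{\epsilon\mu}$ in the return vector, except along the gradient, where the tolerance is $\epsilon$. An optimal method must steer with coarse data without damaging a fine guarantee that those data cannot verify.
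- A smoothed objective constrains the policy only weakly through its curvature. A tight lower bound must control many more decisions than curvature alone can.

**3) Main Contributions.**

1. We give an algorithm, TILT, that attains the rate above (Theorem 1). It perturbs the gradient of the scalarization by small *tilts*, chosen by online learning, and mixes the resulting linear-scalarization policies.
2. We prove a matching lower bound for every $\mu$ and $q$ (Theorem 2). The gradient of the scalarization forces the policy's decisions, and its curvature then extracts information about the transitions.
3. We identify the smoothing threshold above which front exploration has no extra polynomial cost (Corollary 1). We also show that a linear planner's error need not be amplified by either $m$ or $1/\mu$ (Proposition 1).

## 2 Related Work

**1) Single-Objective RL.** With normalized returns, the minimax rate is $\widetilde\Theta(SA/((1-\gamma)\epsilon^2))$ (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). We use the total-variance argument of the first paper and the absorbing-state argument of the second. Our exploration routine builds on staged Q-learning (Zhang et al., 2020), coverage conditions from reward-agnostic RL (Li et al., 2023), and replay with fresh samples (Chen & Zhang, 2026).

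**2) Multi-Objective Optimization.** Smoothed WC scalarization was studied by Lin et al. (2024). Kubo et al. (2026) analyze its preference-to-return map and its optimization in a known MDP. Steering a return vector by online learning over scalar rewards is the approachability method of Syed & Schapire (2007) and Miryoosefi et al. (2019). TILT uses that method at a reduced scale around a fixed gradient.

**3) MORL Sample Complexity.** The closest works are Wang (2026) and Qiu et al. (2024). Wang settles simultaneous *linear* scalarization. Our Lemma 2 adapts his chaining theorem to unequal sample counts, and our hard instances share his use of rare exits and action codes. Qiu et al. give preference-free algorithms for WC and smoothed WC, in which smoothing improves only lower-order terms. We show that it changes the leading term. Appendix A gives a further comparison.

## 3 Pareto Front Exploration: A Primer

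### 3.1 The MORL Problem

The MDP has $S$ states, $A$ actions, an initial state $s_0$, and an unknown kernel $P$. Each pair $z=(s,a)$ has a known reward $r(z)\in[0,1]^m$. Let $H=1/(1-\gamma)\ge2$. Policies may be randomized and history-dependent. Define

$$\nu^\pi(z)=\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(z_t=z),\qquad J(\pi)=(1-\gamma)\sum_z\nu^\pi(z)r(z).$$

The set $Y$ of achievable returns is a convex polytope. Write $r_w=w\cdot r$ and $h(w)=\max_{y\in Y}w\cdot y$, and let $\mathbb B$ be the unit $\ell_1$-ball of $\mathbb R^m$.

An *episode* starts at $s_0$ and ends after each step with probability $1-\gamma$. It visits $z$ an expected $\nu^\pi(z)$ times, and the reward of its last pair has mean $J(\pi)$.

### 3.2 Weighted-Chebyshev Scalarization

Let $u\in[1,\infty)^m$ be a known upper bound on the returns. As in SWEEP, it may be loose. For a preference $p>0$ with $\|p\|_q=1$, set

$$G_\mu(y\mid p)=\mu\log\sum_i\exp\frac{p_i(u_i-y_i)}\mu,\qquad G_0(y\mid p)=\max_ip_i(u_i-y_i).$$

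The case $q=1$ is the simplex used by SWEEP. The case $q=\infty$ measures error in units of return, so that balanced preferences do not become trivial as $m$ grows.

**Definition 1 (Sweep).** A learner is an $(\epsilon,\delta)$-sweep if, after sampling, it outputs a map $p\mapsto\pi_p$ such that, with probability at least $1-\delta$,

$$G_\mu(J(\pi_p)\mid p)\le\min_{y\in Y}G_\mu(y\mid p)+\epsilon\quad\text{for all }p.$$

With *simulator access*, the learner may sample $P_z$ at any adaptively chosen $z$. With *trajectory access*, it may only act at its current state or reset to $s_0$. Let $N^*$ be the least simulator budget of an $(\epsilon,1/4)$-sweep, in the worst case over $u$ and over MDPs with at most $S$ states, $A$ actions and $m$ objectives.

Throughout, $C$ and $c$ are absolute constants that may change between lines, and

$$L=\log\frac{2mSAH}{\epsilon\delta},\qquad\kappa=\min\{m,S,\epsilon^{-2q/(q+2)}\},\qquad\alpha=\min\{1,\sqrt{\epsilon(\epsilon+\mu)}\}.$$

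At $q=\infty$, the exponent $2q/(q+2)$ equals $2$. Tildes on $O$ and $\Theta$ hide powers of $L$.

### 3.3 Datasets and Sparsification

For a set $Z$ of pairs, the *killed MDP* sends every pair outside $Z$, with zero reward, to an absorbing zero-reward state $\dagger$. Its quantities carry the subscript $Z$.

**Definition 2 (Dataset).** Let $\epsilon'\in[\epsilon,1]$ and let $M\le e^{O(L)}$ be a positive integer. An $(\epsilon',M)$-dataset consists of a set $Z$ and a list of $n(z)$ independent draws from $P_z$ for each $z\in Z$. We require $HM\le n(z)\le e^{O(L)}$ and, for all $\pi$,

$$\|J(\pi)-J_Z(\pi)\|_\infty\le\epsilon',\qquad\sum_{z\in Z}\frac{\nu_Z^\pi(z)}{n(z)}\le\frac{\epsilon'^2}M.\tag1$$

Its *empirical model* is the killed MDP with empirical transitions $\hat P$ on $Z$.

With a simulator, take all pairs and $n(z)=\lceil HM/\epsilon'^2\rceil$.

**Lemma 1 (Maurey; see Pisier, 1981).** *Let $D\le e^L/4$. A convex combination of vectors in $[-1,1]^D$ is within $t$, in $\ell_\infty$, of an average of $\lceil2L/t^2\rceil$ of them, with repetition allowed.*

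This follows by sampling from the combination and applying Hoeffding's inequality to each coordinate.

## 4 The TILT Algorithm

**1) Algorithm Overview.** TILT collects two independent datasets before seeing any preference:

- an $(\epsilon,\lceil L^4\rceil)$-dataset $\mathcal D_1$, used by the actor;
- an $(\alpha,M)$-dataset $\mathcal D_2$, with $M=\lceil C\kappa L^2\rceil$, used by the critic.

Let $\hat Y$ be the set of achievable returns in the empirical model of $\mathcal D_1$, and let $\hat h$ be its support function. Set $T=\lfloor M/(4\alpha^2)\rfloor$.

> **Algorithm 1: TILT, answering a preference $p$.**
>
> 1. Choose $\hat y\in\arg\min_{y\in\hat Y}G_\mu(y\mid p)$. Set $w=-\nabla G_\mu(\hat y\mid p)$ if $\mu>\epsilon$, and $w=0$ otherwise.
> 2. Round $(p,w,\hat y)$ to a signature $(b,\tilde w,\tilde y)$ by Lemma 3.
> 3. For $t=1,\dots,T$:
>    - Let $v_t$ be the mean of $v\in\{\pm b_ie_i:i\in[m]\}$ under weights proportional to $\exp(-\alpha\sum_{t'<t}v\cdot(R_{t'}-\tilde y))$.
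>    - Actor: set $\pi_t=\hat\pi\big((\tilde w+\frac\epsilon\alpha v_t)/3\big)$.
>    - Critic: compute an estimate $R_t\in[0,1]^m$ of $J(\pi_t)$.
> 4. Return the policy that draws $t$ uniformly at the start and follows $\pi_t$.

**2) The Critic Component.** If $\kappa=S$, the critic returns the value of $\pi_t$ in the empirical model of $\mathcal D_2$.

Otherwise, it simulates one episode of $\pi_t$ in the killed MDP of $\mathcal D_2$ and returns the last reward. Each transition is the next unread entry of the appropriate list. The lists are rewound for each new preference, and the termination coins are drawn once in advance. If a list runs out, the output is arbitrary.

**3) The Actor Component.** Given $w\in\mathbb B$, use Lemma 1 to find an average $w'$ of vectors from $\{0,\pm e_i\}$ with $\|r_w-r_{w'}\|_\infty\le2^{-\lceil\log_2(1/\epsilon)\rceil}$. Let $\hat\pi(w)$ be a deterministic stationary policy that is optimal at every state for $r_{w'}$ in the empirical model of $\mathcal D_1$. All choices follow fixed rules.

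**Lemma 2 (Linear Planning).** *With probability at least $1-\delta/4$,*

$$|\hat h(w)-h(w)|\le C\epsilon,\qquad w\cdot J(\hat\pi(w))\ge h(w)-C\epsilon\qquad\text{for all }w\in\mathbb B.\tag2$$

For a positive vector $b$, write $\|y\|_b=\max_ib_i|y_i|$.

**Lemma 3 (Signatures).** *There is a data-independent set of triples, of logarithmic size $O(L^2\min\{m,\epsilon^{-2q/(q+2)}\})$, with the following property. Every $(p,w,\hat y)$ from Step 1 has a triple in the set with $\|\tilde w\|_1\le2$, $\tilde y\in[0,1]^m$, and*

$$p\le b\le\mathbf 1,\qquad\|\hat y-\tilde y\|_b\le\epsilon,\qquad|(w-\tilde w)\cdot y|\le2\epsilon\quad\text{for }y\in Y\cup\hat Y.\tag3$$

**Remark 1.** The tilt has size $\epsilon/\alpha$. A critic error of size $\alpha$ then costs only $\epsilon$ along the gradient. Conversely, a planning error of size $\epsilon$ costs only $\alpha$ in the return vector.

## 5 Theoretical Sample Complexity Analysis

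**Theorem 1 (Upper Bound).** *Let $\mu\ge0$, $q\in[1,\infty]$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. For every $u$, TILT run at accuracy $c\epsilon$ is an $(\epsilon,\delta)$-sweep using*

$$\widetilde O\left(HSA\left[\frac1{\epsilon^2}+\frac\kappa{\epsilon(\epsilon+\mu)}\right]\right)\tag4$$

*simulator calls. With trajectory access, an additional $\widetilde O(H^2SA(1/\epsilon+\kappa/\alpha))$ transitions suffice. This term is absorbed in (4) when $\epsilon(\epsilon+\mu)\le H^{-2}$.*

**Theorem 2 (Lower Bound).** *Let $S\ge64$, $A\ge2$, $H\ge\log_2S$ and $\epsilon\le1/256$. For every $m\ge1$, $\mu\ge0$ and $q\in[1,\infty]$,*

$$N^*\ge cHSA\left[\frac1{\epsilon^2}+\frac\kappa{\epsilon(\epsilon+\mu)\log(SA)}\right].$$

*The logarithm can be removed when $\kappa\ge C\log(SA)$. For $q=\infty$, the bound holds already with $u=\mathbf 1$.*

The condition on $H$ lets a binary tree reach a constant fraction of the states within the effective horizon.

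**Corollary 1 (Smoothing Threshold).** *Under the conditions of Theorem 2, a sweep costs*

$$\widetilde\Theta\Big(1+\frac{\kappa\epsilon}{\epsilon+\mu}\Big)$$

*times as much as single-objective RL. The threshold is therefore $\mu\asymp\kappa\epsilon$. When $m,S\ge\epsilon^{-2}$, the value of $N^*/(HSA)$ is as follows, up to logarithms.*

| Preferences | Threshold $\mu^*$ | $\mu\le\epsilon$ | $\epsilon\le\mu\le\mu^*$ | $\mu\ge\mu^*$ |
|---|---|---|---|---|
| $q=1$ | $\epsilon^{1/3}$ | $\epsilon^{-8/3}$ | $\epsilon^{-5/3}/\mu$ | $\epsilon^{-2}$ |
| $q=\infty$ | $\epsilon^{-1}$ | $\epsilon^{-4}$ | $\epsilon^{-3}/\mu$ | $\epsilon^{-2}$ |

Below the threshold, WC exploration is harder than linear exploration by a factor that can be polynomial in $1/\epsilon$. Smoothing with $\mu\le\epsilon$, as used to approximate $G_0$, does not improve the rate.

The upper bound rests on a deterministic reduction.

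**Proposition 1 (No Error Amplification).** *Suppose that (2) and (3) hold, that $T\ge\alpha^{-2}\log(2m)$, and that*

$$\Big\|\frac1T\sum_t(R_t-J(\pi_t))\Big\|_\infty\le C\alpha,\qquad\Big|\frac1T\sum_tv_t\cdot(R_t-J(\pi_t))\Big|\le C\alpha.\tag5$$

*Then the output of Algorithm 1 is $O(\epsilon)$-optimal for $G_\mu(\cdot\mid p)$.*

The proposition does not depend on how the actor is represented. Any neural planner and return set satisfying (2) can be used, with no PL condition on $G_\mu$.

**Remark 2.** For $K$ preferences fixed in advance, only $K$ signatures occur once $\mathcal D_1$ is given. The same proof, with the episode critic, then replaces $\kappa$ by $\log(2K)$. The polynomial cost in Theorem 2 thus comes from serving all preferences at once.

## 6 Conclusion

We determined the minimax sample complexity of smoothed WC front exploration, up to logarithms, at every smoothing level. The upper bounds concern finite MDPs with known rewards and return mixtures of stationary policies. For $q<\infty$, the lower bound uses the freedom to choose a loose $u$, and we do not claim tightness for each fixed $u$. With trajectory access, we prove tightness only when $\epsilon(\epsilon+\mu)\le H^{-2}$.

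# Appendix

Symbols introduced within an appendix are local to it.

## A Additional Related Work on MORL

| Work | Scalarization | Preferences served | Role of $\mu$ |
|---|---|---|---|
| SWEEP | Smoothed WC | One at a time | Critic error multiplied by $\sqrt m/\mu$ |
| Ganesh & Aggarwal (2026) | Concave | One | Not the focus |
| Qiu et al. (2024) | WC and smoothed WC | All | Lower-order terms |
| Wang (2026) | Linear | All | None |
| **This work** | WC and smoothed WC | All | **Matching upper and lower bounds** |

The cap $\kappa\le S$ corresponds to the extra factor of $S$ in reward-free RL (Jin et al., 2020).

## B Theoretical Proof of Theorem 1

### Step A. Two Tools

Fix a dataset, work in its killed MDP, and drop the subscript $Z$. Let $\rho=\epsilon'^2/M$ be the bound in (1). Put $Df(z)=f(s)-\gamma P_zf$ for $z=(s,a)$. Telescoping gives

$$\langle\nu^\pi,Df\rangle=f(s_0).\tag6$$

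Call $f$ *$(B,\Lambda)$-concentrated* if $\|f\|_\infty\le B$ and, for all $z\in Z$,

$$|(\hat P_z-P_z)f|\le\sqrt{2\Lambda\operatorname{Var}_{P_z}(f)/n(z)}+8B\Lambda/n(z).\tag7$$

For $f'$ independent of the samples at $z$, Bernstein's inequality gives (7) with last term $2\|f'\|_\infty\Lambda/n(z)$, except with probability $2e^{-\Lambda}$. If $B\Lambda\ge1$, this implies (7) at $z$ for every $f$ with $\|f\|_\infty\le B$ and $\|f-f'\|_\infty\le1/n(z)$. Indeed, (7) is trivial when $n(z)<\Lambda$, and otherwise the approximation adds at most $6/n(z)$.

**Lemma 4.** *If $f$ is $(B,\Lambda)$-concentrated, then for every $\pi$,*

$$\gamma\langle\nu^\pi,|(\hat P-P)f|\rangle\le2\sqrt{B\Lambda\rho\,\langle\nu^\pi,|Df|\rangle}+8B\Lambda\rho.$$

*Proof.* We have

$$\gamma^2\operatorname{Var}_{P_z}(f)\le\gamma P_zf^2-(\gamma P_zf)^2\le-D(f^2)(z)+2B|Df(z)|.$$

By (6), $\gamma^2\langle\nu^\pi,\operatorname{Var}_P f\rangle\le2B\langle\nu^\pi,|Df|\rangle$. Sum (7) against $\nu^\pi$ and apply Cauchy–Schwarz with (1). ∎

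**Lemma 5.** *Run a fixed number of episodes with adaptively chosen policies. Let $X$ count the visits to a fixed set of pairs. Let $\bar X$ be the sum over episodes of the expected count given the preceding episodes. Each of the events $X\ge2\bar X+4Hx$ and $X\le\bar X/2-4Hx$ has probability at most $e^{-x}$.*

*Proof.* Let $\lambda=1/(4H)$. For one episode,

$$e^{\pm\lambda X}-1=(e^{\pm\lambda}-1)\sum_{\text{visits }t}e^{\pm\lambda X_{>t}},$$

where $X_{>t}$ counts later visits. It is at most the remaining length $\Gamma$, which is geometric and independent of the past. Since $\mathbb Ee^{\lambda\Gamma}\le1.4$ and $\mathbb Ee^{-\lambda\Gamma}\ge3/4$, we get $\mathbb Ee^{\lambda X}\le e^{2\lambda\mathbb EX}$ and $\mathbb Ee^{-\lambda X}\le e^{-\lambda\mathbb EX/2}$. Apply Markov's inequality to the resulting supermartingales over episodes. ∎

### Step B. Proof of Lemma 2

We follow the chaining strategy of Wang (2026). Let $j_*=\lceil\log_2(1/\epsilon)\rceil$ and $t_j=2^{-j}$. Put $W_0=\{0\}$. For $j\ge1$, let $W_j$ consist of the averages of $\lceil2L/t_j^2\rceil$ vectors from $\{0,\pm e_i\}$. Then $\log|W_j|\le CL^2/t_j^2$.

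Let $V_w$ be the normalized optimal value function of $r_w$ in the empirical model. It satisfies $\|V_w-V_{w'}\|_\infty\le\|r_w-r_{w'}\|_\infty$.

**Step B.1. Concentration of increments.** Let $V_w^{s,x}$ solve the empirical Bellman optimality equations with the value at $s$ frozen to $x\in[-1,1]$. This function is independent of the samples at $(s,a)$, is 1-Lipschitz in $x$, and equals $V_w$ when $x=V_w(s)$.

Apply Bernstein's inequality to every $V_w^{s,x}-V_{w'}^{s,x'}$, with $(w,w')\in W_j\times W_{j-1}$ and with $x,x'$ on a grid of spacing $1/n(z)$. Take $\Lambda_j=CL^2/t_j^2$. By a union bound, with probability at least $1-\delta/4$, the function $V_w-V_{w'}$ is $(3t_j,\Lambda_j)$-concentrated for every $j\le j_*$ and every such pair with $\|r_w-r_{w'}\|_\infty\le3t_j$.

**Step B.2. Summing the increments.** Fix $w\in W_{j_*}$. Choose $w_j\in W_j$ with $\|r_{w_j}-r_w\|_\infty\le t_j$ and $w_{j_*}=w$. Put $f_j=V_{w_j}-V_{w_{j-1}}$. Let $\pi$ range over two policies: the empirical optimum $\hat\pi$ for $r_w$ and a true optimum $\pi^*$. Define

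$$E_j(\pi)=\gamma\langle\nu^\pi,|(\hat P-P)f_j|\rangle,\qquad E=\max_\pi\sum_jE_j(\pi).$$

Write $DV_{w_j}=(1-\gamma)r_{w_j}+g_j+\xi_j$, where $g_j\ge0$ is the empirical action gap and $\xi_j=\gamma(\hat P-P)V_{w_j}$. Then $\langle\nu^\pi,|\xi_j|\rangle\le E$, and (6) gives

$$V_{w_j}(s_0)-w_j\cdot J(\pi)=\langle\nu^\pi,g_j+\xi_j\rangle.\tag8$$

The gap $g_{j_*}$ vanishes along $\hat\pi$ and is nonnegative along $\pi^*$. Since $w\cdot J(\pi^*)\ge w\cdot J(\hat\pi)$, both policies satisfy

$$|V_w(s_0)-w\cdot J(\pi)|\le E.\tag9$$

Now (8) yields $\langle\nu^\pi,g_j\rangle\le2t_j+2E$, and hence $\langle\nu^\pi,|Df_j|\rangle\le9t_j+5E$. Lemma 4 with $\rho\le\epsilon^2/L^4$ gives

$$E_j(\pi)\le\frac{C\epsilon}L\sqrt{1+E/t_j}+\frac{C\epsilon^2}{L^2t_j}.$$

Sum over $j$, using $j_*\le CL$ and $t_{j_*}\ge\epsilon/2$. This gives $E\le C\epsilon+C\sqrt{\epsilon E}$, so $E\le C\epsilon$. Equation (9) now proves (2), because sparsification and killing each change every scalar return by at most $\epsilon$. ∎

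### Step C. Proof of Lemma 3

Let $k=\lceil\epsilon^{-2q/(q+2)}\rceil$ and $\beta=k^{-1/q}$, so that $\beta^2/\epsilon^2\le k$. Let $I$ index the $\min\{m,k\}$ largest entries of $p$. Set $b_i=1$ on $I$ and $b_i=\beta$ elsewhere. Then $p\le b$.

On $I$, round $w_i$ down to a multiple of $\epsilon/k$, and round $\hat y_i$ down to a multiple of $\epsilon$.

If $m>k$, we must also treat $I^c$. Either $w=0$, or $w_i=\lambda_ip_i$ for a probability vector $\lambda$. Hence $w_{I^c}/\beta$ is a convex combination of $0$ and coordinate vectors. Apply Lemma 1 to the corresponding reward tables at accuracy $\epsilon/\beta$, and multiply by $\beta$, to obtain $\tilde w_{I^c}$. Similarly, $\hat y$ is a convex combination of $0$ and the vectors $r(z)$. Lemma 1 at accuracy $\epsilon/\beta$ gives $\tilde y_{I^c}$.

Then $\|\hat y-\tilde y\|_b\le\epsilon$ and $\|r_w-r_{\tilde w}\|_\infty\le2\epsilon$, which imply (3). The set $I$ and its rounded entries take $O(|I|L)$ bits. When $m>k$, the two averages have $O(kL)$ terms and take $O(kL^2)$ bits. ∎

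### Step D. Accuracy of the Critic

We show that (5) holds for all preferences with probability at least $1-\delta/4$. Condition on $\mathcal D_1$.

**Case $\kappa=S$.** A union bound over a grid shows that every $f\in[0,1]^S$ is $(1,\Lambda)$-concentrated, with $\Lambda=CSL$. Our choice of $M$ gives $\Lambda\rho\le\alpha^2$.

Let $f$ be the empirical value function of a deterministic stationary policy $\pi$ for objective $i$. Along $\pi$, we have $Df=(1-\gamma)r_i+\gamma(\hat P-P)f$. By Lemma 4, the quantity $E=\gamma\langle\nu^\pi,|(\hat P-P)f|\rangle$ satisfies $E\le2\alpha\sqrt{1+E}+8\alpha^2$. Thus $E\le C\alpha$. By (6) and (1), every $R_t$ is within $C\alpha$ of the true return.

**Case $\kappa<S$.** The loop depends on $p$ only through its signature. Fix one signature, and extend each list to an infinite independent sequence. The simulated episodes are then true episodes of the killed MDP, so $\mathbb E[R_t\mid\text{past}]=J_Z(\pi_t)$. Azuma–Hoeffding and (1) give (5), except with probability $2(m+1)e^{-T\alpha^2/2}$.

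By (1), the conditional expected numbers of reads at $z$ sum to at most $T\alpha^2n(z)/M\le n(z)/4$. Lemma 5 with $x=M/8$ bounds the actual number by $n(z)/2+HM/2\le n(z)$, except with probability $e^{-M/8}$. On these events the extensions are never read.

The failure probability for one signature is at most $(2m+2+SA)e^{-M/16}$. By Lemma 3 and the choice of $M$, a union bound covers all signatures. ∎

### Step E. Proof of Proposition 1 and Completion

Write $J_t=J(\pi_t)$, $\bar J=T^{-1}\sum_tJ_t$ and $\tau=\epsilon/\alpha\le1$. The output policy has return $\bar J$. By (2),

$$(\tilde w+\tau v_t)\cdot J_t\ge\hat h(\tilde w+\tau v_t)-C\epsilon\ge(\tilde w+\tau v_t)\cdot\hat y-C\epsilon.$$

Using (3) and $|v_t\cdot y|\le\|y\|_b$, we obtain

$$w\cdot(\hat y-J_t)\le\tau v_t\cdot(J_t-\tilde y)+C\epsilon.\tag{10}$$

Exponential weights with step $\alpha$ and losses in $[-1,1]$ has regret at most $\log(2m)/\alpha+\alpha T/2$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). The best expert has average loss $-\|T^{-1}\sum_tR_t-\tilde y\|_b$. Together with (3) and (5), this gives

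$$\frac1T\sum_tv_t\cdot(J_t-\tilde y)\le-\|\bar J-\hat y\|_b+C\alpha.$$

Average (10) and use $\tau\alpha=\epsilon$:

$$w\cdot(\hat y-\bar J)+\tau\|\bar J-\hat y\|_b\le C\epsilon.$$

We have $w\cdot\hat y=\hat h(w)$, by first-order optimality if $\mu>\epsilon$ and trivially otherwise. The first term is therefore at least $\hat h(w)-h(w)\ge-C\epsilon$. Consequently,

$$w\cdot(\hat y-\bar J)\le C\epsilon,\qquad\|\bar J-\hat y\|_b\le C\alpha.$$

Since $p\le b$, the function $G_\mu$ is 1-Lipschitz in $\|\cdot\|_b$. For $\mu>0$ it also satisfies $x^\top\nabla^2G_\mu\,x\le\|x\|_b^2/\mu$. If $\mu\le\epsilon$, use the Lipschitz bound and $\alpha\le\sqrt2\epsilon$. If $\mu>\epsilon$, use Taylor's theorem and $\alpha^2\le2\epsilon\mu$. In both cases,

$$G_\mu(\bar J\mid p)\le G_\mu(\hat y\mid p)+C\epsilon.$$

The $\ell_\infty$ Hausdorff distance between $Y$ and $\hat Y$ equals $\sup_{\mathbb B}|h-\hat h|\le C\epsilon$. Hence $G_\mu(\hat y\mid p)\le\min_YG_\mu(\cdot\mid p)+C\epsilon$, which proves Proposition 1.

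With a simulator, the two datasets cost $\widetilde O(HSA(\epsilon^{-2}+\kappa\alpha^{-2}))$ calls. This is at most (4), including when $\alpha=1$, since $\kappa\le\epsilon^{-2}$. For trajectory access, apply Lemma 6 below to each dataset. ∎

## C Collecting Datasets from Trajectories

**Lemma 6.** *With trajectory access, an $(\epsilon',M)$-dataset can be collected with probability at least $1-\delta/4$ in $\widetilde O(MHSA(\epsilon'^{-2}+H/\epsilon'))$ steps.*

### Step A. The Exploration Rule

Set

$$\Lambda=CL,\qquad\eta=\frac1{2H\Lambda},\qquad B=\frac{30\Lambda}\eta,\qquad K=\left\lceil\frac{CSAB\Lambda}{\epsilon'}\right\rceil.$$

Take the constant in $\Lambda$ large enough that $\Lambda\ge\log(3HK)$ and that all union bounds below hold.

Split the visits to each pair into stages. Their lengths are $\ell_1=\lceil8H\Lambda\rceil$ and $\ell_{j+1}=\ell_1+\lfloor\eta n_j/2\rfloor$, where $n_j=\sum_{i\le j}\ell_i$. Then $\ell_{j+1}\le(1+\eta)\ell_j$ and $n_j\le3\ell_j/\eta$.

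Initialize $Q\equiv1$, write $V(s)=\max_aQ(s,a)$, and act greedily for $K$ episodes. At step $t$, record $X_t=V_t(s_{t+1})$ if the episode continues, and $X_t=0$ otherwise. When stage $j$ of $z$ ends, with mean record $\bar X_j$, update

$$Q(z)\leftarrow\min\{Q(z),\ \bar X_j+2B/n_j\}.$$

With high probability, there are at most $3HK$ steps (Lemma 5), and every completed stage has two properties:

- **(a)** At least a $1/(2H)$ fraction of its records are zero.
- **(b)** $\ell_j^{-1}\sum_t\mathbb E_t\log(1+X_t)\le\log(1+\bar X_j)+5\Lambda/\ell_j$, where $\mathbb E_t$ conditions on the history through $z_t$.

Property (a) is a Chernoff bound for the termination coins.

For (b), fix $x\in[0,1]$ and let $\Delta_t=(X_t-x)/(1+x)\in[-1/2,1]$. On this interval,

$$e^{-\Delta/4}\le1-\Delta/4+\Delta^2/16\le1-\tfrac14\log(1+\Delta).$$

The associated supermartingale gives $\sum_t\mathbb E_t\log(1+\Delta_t)\le\sum_t\Delta_t+4\Lambda$, except with probability $e^{-\Lambda}$. Take a union bound over the multiples $x$ of $1/\ell_j$, and choose $x\in[\bar X_j,\bar X_j+1/\ell_j]$.

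### Step B. The Final Value Is Small

Let $\psi(x)=x^{1+1/\Lambda}$, which is 2-Lipschitz on $[0,1]$. Hölder's inequality and (a) give $\psi(\bar X_j)\le e^{-\eta}\ell_j^{-1}\sum_t\psi(X_t)$. Thus, for each pair,

$$\sum_{t\in\text{stage }j+1}\psi(V_t(s_t))\le\sum_{t\in\text{stage }j}\psi(X_t)+8B\ell_j/n_j.$$

Sum over stages and pairs, charging $\ell_1$ for each first stage:

$$\sum_t\psi(V_t(s_t))\le\sum_t\psi(X_t)+CSAB\Lambda.$$

Each $\psi(V_t(s))$ decreases by at most one in total. Hence $\sum_t\psi(X_t)$ is at most $S$ plus the sum of $\psi(V_t(s_t))$ over steps that do not begin an episode. For the final value function $V$, it follows that $\psi(V(s_0))\le CSAB\Lambda/K$. Since $K^{1/\Lambda}\le e$, the choice of $K$ gives $V(s_0)\le\epsilon'/2$.

### Step C. Coverage and Replay

Let $Z=\{z:Q(z)<1\}$ at the end, and let $N(z)$ count the visits to $z$. Put $U=\log(1+V)$ and $U(\dagger)=0$.

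For $z=(s,a)\in Z$, some stage has $Q(z)=\bar X_j+2B/n_j$. In particular, $N(z)\ge n_j>2B$. By (b) and $V_t\ge V$,

$$U(s)\ge\log(1+\bar X_j)+\frac B{n_j}\ge\gamma P_zU+\frac B{2N(z)}.$$

For $z\notin Z$ we have $U(s)=\log2$. Applying (6) in the killed MDP gives, for every $\pi$,

$$\frac B2\sum_{z\in Z}\frac{\nu_Z^\pi(z)}{N(z)}+(\log2)\Pr\nolimits_\pi(\text{the episode is killed})\le\frac{\epsilon'}2.$$

Therefore (1) holds with $n(z)=M'N(z)\ge HM$, where $M'=M\lceil1/(\epsilon'B)\rceil$.

The learner's memory at the start of each episode defines a history-dependent policy. Replay each of these $K$ policies $12M'$ times. By Lemma 5, their expected visit counts at $z\in Z$ sum to at least $N(z)/3$. A second application shows that the replay visits $z$ at least $2M'N(z)-4H\Lambda\ge n(z)$ times.

Keep the first $n(z)$ transitions. They form a prefix of an i.i.d. sequence that is independent of the exploration phase. By Lemma 5 again, the total length is $O(HM'K)$, which is the claimed bound. We abort if this budget is exceeded. ∎

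## D Theoretical Proof of Theorem 2

### Step A. The Dynamics and the Scalar Bound

Fix $1\le k\le S/4$ and $0<\eta\le1/2$. Give each action a sign $\chi\in\{\pm1\}$, with both signs present. From $s_0$, the signs navigate a complete binary tree with $2^D\in(S/8,S/4]$ leaves. Let $\mathcal Z$ be the set of leaf–action pairs, and let $n=|\mathcal Z|>SA/8\ge16$.

There are absorbing states $\star$ and $(j,b)$, for $j\in[k]$ and $b\in\{\pm1\}$. For $\theta\in[-1,1]^{\mathcal Z\times k}$, a pair $z\in\mathcal Z$:

- stays at its leaf with probability $\gamma$;
- moves to $\star$ with probability $(1-\gamma)/2$;
- moves to $(j,b)$ with probability $(1-\gamma)(1+b\eta\theta_{zj})/(4k)$.

This uses at most $S$ states. For one sample, the KL divergence between $\theta$ and $0$, in either direction, is at most $\eta^2/H$.

Let $\tau$ be the absorption time. For every policy, $\phi:=\mathbb E\gamma^\tau=\gamma^{D+1}/(1+\gamma)\ge1/8$. Define

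$$\phi_z=\mathbb E[\gamma^\tau\mathbf 1\{\text{exit via }z\}],\qquad x(z,o)=\mathbb E\Big[\mathbf 1\{\text{exit via }z\}(1-\gamma)\sum_{t\ge\tau}\gamma^t\chi_t\Big],$$

where, in the second expectation, the absorbing state is forced to be $o$. These numbers depend on the policy but **not on $\theta$**. They satisfy

$$\sum_z\phi_z=\phi,\qquad|x(z,o)|\le\phi_z,\qquad(1-\gamma)\nu^\pi(z)=\phi_z/\gamma.$$

For the scalar bound, take $m=k=1$, $u=1$, $\eta=128\epsilon$, and reward one only at $(1,+1)$. Under $\theta=e_z$, the return is $(\phi+\eta\phi_z)/4$. An $\epsilon$-optimal policy therefore has $\phi_z>\phi/2$.

These events are disjoint in $z$. Under $\theta=0$, some $z$ thus has event probability at most $4/n\le1/4$ and expected sample count at most $2N/n$, where $N$ is the budget. Pinsker's inequality gives $2N\eta^2/(nH)\ge1/2$. Hence

$$N^*\ge cHSA/\epsilon^2.\tag{11}$$

### Step B. Parameters and Rewards

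Since $G_\mu(y\mid p/11)=G_{11\mu}(y\mid p)/11$, we may build preferences with $\|p\|_q=11$ and rename $(11\mu,11\epsilon)$ as $(\mu,\epsilon)$. This changes only constants. From now on, put $\bar\mu=\mu+\epsilon$ and $\alpha^2=\epsilon\bar\mu$.

Let $k=\lfloor c_0\kappa\rfloor$ for a small constant $c_0$. If $k<\log(SA)$ or $\alpha^2>\epsilon^2k$, then (11) already proves the theorem. Assume that neither holds. For a large integer constant $C_0$ and a large constant $C_1$, set

$$d=C_0k,\qquad\beta=d^{-1/q},\qquad\eta=C_1\alpha,\qquad\zeta=\epsilon\sqrt k/\beta.$$

The definition of $\kappa$ gives

$$\alpha\le\alpha/\beta\le\zeta\le C_0\sqrt{c_0}.$$

We fix $C_0$, then $C_1$, then $c_0$. In particular, we can ensure $7d\le m$, $k\le S/4$ and $\eta\le1/2$. Let $\theta\in\{\pm1\}^{\mathcal Z\times k}$.

We need two standard objects. The first is a set of addresses $a(z)\in\{\pm1\}^d$ with $a(z)\cdot a(z')\le d/2$ for $z\ne z'$. Random addresses work by Hoeffding's inequality, because $d\ge C_0\log n$.

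The second is a matrix $X\in\{\pm1\}^{d\times k}$ with $\|Xv\|_1\ge d\|v\|_2/32$ for all $v$ (cf. Figiel et al., 1977). To obtain it, draw independent signs. For a unit vector $v$, Paley–Zygmund gives $\Pr(|(Xv)_\ell|\ge1/2)\ge3/16$. Thus $\|Xv\|_1\ge d/16$, except with probability $e^{-d/128}$. Also $\|X\|_{\rm op}\le C\sqrt d$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). A union bound over a $1/(32C)$-net of the sphere gives the claim for large $C_0$.

By duality, $X^\top[-1,1]^d$ contains the Euclidean ball of radius $d/32$. So every $\sigma\in\{\pm1\}^k$ has an $\omega\in[-1,1]^d$ with

$$X^\top\omega=\frac d{32\sqrt k}\,\sigma.\tag{12}$$

Define three types of signed rewards, each zero where unspecified:

- *Forcing*, for $\ell\in[d]$: reward $X_{\ell j}\chi$ at $(j,b)$.
- *Address*, for $\ell\in[d]$: reward $a_\ell(z)$ at $z\in\mathcal Z$.
- *Probe*: reward $b\chi$ at $(j,b)$ and $\chi$ at $\star$. Use $d_*$ copies, where $d_*=1$ if $q<\infty$ and $d_*=d$ if $q=\infty$.

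Their normalized returns are, respectively, $F=Xt$, $E=\gamma^{-1}\sum_z\phi_za(z)$ and $R$, where

$$t_j=\sum_{z,b}\frac{1+b\eta\theta_{zj}}{4k}x(z,j,b),\qquad R=\sum_z\Big[\frac{x(z,\star)}2+\sum_{j,b}\frac{b+\eta\theta_{zj}}{4k}x(z,j,b)\Big].\tag{13}$$

Each signed reward $\psi$ supplies two objectives, $\frac12\pm\frac\psi4$. Add one constant objective equal to one. There are at most $7d\le m$ objectives.

Set $u_i=\frac12+\frac1{2\beta}$ for forcing and address objectives, $u_i=1+\mu\log(d/d_*)$ for probes, and $u_i=1$ for the constant objective. When $q=\infty$, this is $u=\mathbf 1$.

### Step C. A Preference for Each $(z,\sigma)$

Fix $z\in\mathcal Z$ and $\sigma\in\{\pm1\}^k$. Consider the policy that goes to $z$ and repeats it, plays $\sigma_j$ at $(j,b)$, and plays mean sign $-\eta\,\sigma\cdot\theta_z/k$ at $\star$. It has

$$t^\circ=\frac{\phi\sigma}{2k},\qquad E^\circ=\frac{\phi\,a(z)}\gamma,\qquad R^\circ=0.$$

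Its return vector $y^\circ$ is therefore the same for every $\theta$, and is achievable under every $\theta$.

Take $\omega$ from (12). Put $g_i=1\pm\omega_\ell/2$ on the $\ell$-th forcing pair, and $g_i=1$ on the address objectives. For these objectives, let $\rho_i=\beta(u_i-y_i^\circ)\in[1/4,3/4]$. Set $p_i=\beta p_i'$, where

$$p_i'e^{p_i'\rho_i/\mu}=g_ie^{1/(2\mu)}\quad(\mu>0),\qquad p_i'=\frac1{2\rho_i}\quad(\mu=0).$$

In both cases $p_i'\in[1/2,2]$; for $\mu>0$, compare the two sides at these endpoints. Give each probe weight one. The weights so far have $\ell_q$-norm at most $10$, so a positive weight on the constant objective makes $\|p\|_q=11$. This preference does not depend on $\theta$.

Let $\lambda$ be the probability vector proportional to:

- $g_i/p_i'$ on forcing and address objectives;
- $d/d_*$ on each probe objective;
- $e^{-1/(2\mu)}$ on the constant objective, read as zero when $\mu=0$.

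Its normalizer $\Sigma$ is at most $15d$.

For $y\in Y$, put $\Delta_i=p_i(y_i^\circ-y_i)$. When $\mu>0$,

$$G_\mu(y\mid p)-G_\mu(y^\circ\mid p)=\mu\log\sum_i\lambda_ie^{\Delta_i/\mu}.$$

When $\mu=0$, the difference is at least $\max_{i:\lambda_i>0}\Delta_i$. By the power-mean inequality, in both cases it is at least $\bar\mu\log\sum_i\lambda_ie^{\Delta_i/\bar\mu}$.

Suppose that $y$ is $\epsilon$-optimal. The inequality $e^x\ge1+x+x_+^2/2$ gives

$$\sum_i\lambda_i\Delta_i+\frac1{2\bar\mu}\sum_i\lambda_i(\Delta_i)_+^2\le\bar\mu(e^{\epsilon/\bar\mu}-1)\le2\epsilon.\tag{14}$$

The address and probe pairs cancel in the linear term. By (12), what remains is

$$\frac\beta{4\Sigma}\,\omega\cdot X(t^\circ-t)=\frac{\beta d}{128\,\Sigma\sqrt k}\sum_{z',j,b}\frac{1+b\eta\theta_{z'j}}{4k}\big(\phi_{z'}-\sigma_jx(z',j,b)\big).$$

Every summand is nonnegative. Each of the two terms in (14) is therefore at most $2\epsilon$. The linear term gives

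$$\frac1k\sum_{j,b}\big(\phi_z-\sigma_jx(z,j,b)\big)\le C\zeta.\tag{15}$$

In each pair of objectives, one of the two $\Delta_i$ is nonnegative. The quadratic term thus gives $|R|\le C\alpha$ and $\|E-E^\circ\|_2/\sqrt d\le C\alpha/\beta$. By the separation of the addresses, $a(z)\cdot(E^\circ-E)/d\ge(\phi-\phi_z)/2$. Hence

$$|R|\le C\alpha,\qquad\phi-\phi_z\le C\zeta.\tag{16}$$

### Step D. A Sweep Reveals $\theta$

Suppose that one policy is $\epsilon$-optimal for the preference indexed by $(z,\sigma=\theta_z)$ under both $\theta$ and $\theta'$. Let $I=\{j:\theta_{zj}\ne\theta'_{zj}\}$. Subtract the two values of $R$ in (13), and use (15) and (16):

$$\begin{aligned}
\frac{C\alpha}\eta&\ge\frac1{4k}\sum_{z',j,b}(\theta-\theta')_{z'j}\,x(z',j,b)\\
&\ge\frac1{2k}\sum_{j\in I,\,b}\sigma_jx(z,j,b)-(\phi-\phi_z)\\
&\ge\phi_z\frac{|I|}k-C\zeta.
\end{aligned}$$

For large $C_1$ and small $c_0$, we have $\phi_z\ge1/16$ and therefore $|I|\le k/8$.

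Now draw $\theta$ uniformly and run an $(\epsilon,1/4)$-sweep with budget $N$. Let $\hat\theta$ be any sign array under which all of its answers are $\epsilon$-optimal, choosing arbitrarily if none exists. When the sweep succeeds, such an array exists, and it differs from $\theta$ in at most $nk/8$ entries.

A fixed array is this close to a uniform $\theta$ with probability at most $e^{-9nk/32}$. Fano's inequality therefore bounds the mutual information between $\theta$ and the transcript, including the learner's seed, from below by

$$\frac34\cdot\frac{9nk}{32}-\log2\ge\frac{nk}8.$$

The chain rule for KL divergence, with reference parameter $0$, bounds the same information from above by $N\eta^2/H$. This holds for adaptive queries as well. Thus

$$N\ge\frac{Hnk}{8\eta^2}\ge\frac{cHSA\,\kappa}{\epsilon(\epsilon+\mu)}.$$

Together with (11), this proves Theorem 2. ∎
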